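\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{construction}[theorem]{Construction}

\newcommand{\NP}{\mathbf{NP}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\AdvRisk}{\mathsf{AdvRisk}}
\newcommand{\Opt}{\mathsf{Opt}}
\newcommand{\sfP}{\mathsf{P}}
\newcommand{\sfQ}{\mathsf{Q}}

\title{Computational Robustness Needs Only Average-Case Hardness of NP,\\ up to a Sharp Threshold}
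\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier is computationally robust if its adversarial examples are hard to find, even when they exist. Garg, Jha, Mahloujifar and Mahmoody built such classifiers from digital signatures and showed that they require average-case hardness of $\NP$. They asked whether such robustness implies one-way functions, and whether it occurs in natural problems.

We answer the first question with a sharp threshold. Say that an $n$-dimensional problem has \emph{gap} $n^\gamma$ if \emph{every} classifier is useless against unbounded attackers of some budget $r$, while one efficient classifier withstands all polynomial-size attackers of budget $n^\gamma r$. For the $\ell_p$ norm, let $\kappa=\max\{1/2,1/p\}$. For $0<\gamma<\kappa$, such problems exist if and only if $\NP$ is hard on average, and the classifier never needs to abstain. For $\gamma>\kappa$, they exist if and only if one-way functions exist, and abstention is unavoidable.

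Under Hamming distance, average-case hardness of $\NP$ gives problems in which $n^\eps$ changes defeat every classifier, yet a classifier that never abstains survives $n^{1-\eps}$ efficiently computed changes. As a step toward the second question, we obtain the same separation for a halfspace under a Gaussian distribution whose covariance is drawn from a suitable ensemble. Our constructions combine the recent inapproximability of minimum distance with a recursive decoder that turns tamper detection into correction.
\end{abstract}

\section{Introduction}

Small changes to a test instance can alter the prediction of an accurate classifier \cite{Szegedy}. A defense may try to ensure that no such change exists. It may also settle for less, and ensure only that no efficient attacker can find one. Garg, Jha, Mahloujifar and Mahmoody \cite{GJMM} formalized the second goal as \emph{computational robustness}. By attaching digital signatures to instances, they built classifiers that resist polynomial-size attackers and fail against unbounded ones.

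\paragraph{Is cryptography necessary?} The constructions of \cite{GJMM} use one-way functions, while their converse gives only average-case hardness of $\NP$. Between these assumptions lies Impagliazzo's \emph{Pessiland} \cite{Imp}, where hard puzzles can be generated, but never together with their solutions. Garg et al.\ left open whether computational robustness implies one-way functions. They also asked whether it can be achieved for natural problems.

\paragraph{When does hardness really help?} It is easy to make one particular classifier only computationally robust. Take a robust classifier, put a hard puzzle in each instance, and let the classifier err whenever it is also shown a solution. Nothing has been gained, since the original classifier was better. Hardness helps in the strongest sense when \emph{no} classifier is robust against unbounded attackers. Its benefit is then measured by the ratio of the budgets that can be tolerated in the two models. This leads to the following question.

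\begin{quote}
\emph{By how much can computational hardness increase the robustness of the best classifier, and what kind of hardness does a given increase require?}
\end{quote}

\subsection{Our Results}

A problem in dimension $n$ has \emph{gap} $n^\gamma$ if unbounded attackers of some budget $r$ reduce every classifier to random guessing, while an efficient classifier has negligible risk against polynomial-size attackers of budget $n^\gamma r$ (Definition~\ref{def:gap}). As in \cite{GJMM}, a classifier with \emph{tamper detection} may abstain by outputting $\star$.

\begin{theorem}[Main result]\label{thm:main}
Fix an $\ell_p$ norm, $1\le p\le\infty$, and let $\kappa=\max\{1/2,1/p\}$. For a constant $\gamma>0$, a problem with gap $n^\gamma$ exists exactly under the following conditions.
\begin{center}
\upshape
\begin{tabular}{lll}
\toprule
 & without tamper detection & tamper detection allowed\\
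\midrule
$\gamma<\kappa$ & iff $\NP$ is hard on average & iff $\NP$ is hard on average\\
$\gamma>\kappa$ & never & iff one-way functions exist\\
\bottomrule
\end{tabular}
\end{center}
The first row also holds for Hamming distance, with $\kappa=1$.
\end{theorem}

\paragraph{From the minimal assumption to the largest gap.} Most of the work goes into the upper left entry. Assuming only that $\NP$ is hard on average, we wrap any balanced binary problem so that $n^\eps$ bit flips defeat all classifiers, while an efficient classifier keeps its original risk under $n^{1-\eps}$ efficiently chosen flips (Theorem~\ref{thm:hamming}). This classifier has no secrets and always outputs a label. The exponents are optimal up to $\eps$, here and in every $\ell_p$ norm. In particular, for classifiers that must answer, no cryptographic assumption yields a better exponent.

\paragraph{From a larger gap to one-way functions.} Above the threshold, the answer to the question of \cite{GJMM} is yes. Once the ratio of budgets is sufficiently above $n^\kappa\log n$, any constant advantage in risk over the best information theoretic classifier implies one-way functions (Theorem~\ref{thm:ceiling}). Below the threshold, deriving one-way functions from computational robustness is \emph{equivalent} to ruling out Pessiland, which relativizing techniques cannot do \cite{Wee}.

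\paragraph{Can this happen in a standard statistical model?} We prove the same separation, $n^\eps$ versus $n^{1-\eps}$ changed coordinates, when the instances are Gaussian and the label is a halfspace (Theorem~\ref{thm:gauss}). In contrast, for \emph{product} distributions, $\widetilde O(\sqrt n)$ efficiently found changes reach any set of noticeable measure \cite{MM,EMM}. Our covariance matrices are specially constructed and badly conditioned. The result therefore places the phenomenon in a standard model, but does not settle the question for data such as images.

\paragraph{Other related work.} The closest works are \cite{GJMM} and its sequel \cite{GJMMW}, both based on signatures. The construction without tamper detection in \cite{GJMM} concerns one particular classifier. The sequel removes tamper detection by list decoding, with both attackers having a linear budget, and derives consequences for model size. Undetectable backdoors \cite{GKVZ} also plant hard-to-find adversarial examples in a particular classifier. The works \cite{BLPR,DNV} study hardness for the \emph{learner}, and \cite{DNV} derives one-way functions from a form of it. Tram\`er \cite{Tramer} converts robust detectors into robust classifiers by an inefficient procedure. Our conversion is efficient, but it re-encodes the data. Hirahara and Nanashima \cite{HN} characterize Pessiland by a different approximation threshold, concerning description length in agnostic learning.

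We use one recent result as a black box. Following the first polynomial-factor hardness for the nearest codeword problem \cite{OpenAI}, Song \cite{Song} reached the factor $n^{1-\eps}$, and Hair and Sahai \cite{HS} proved the same factor for minimum distance over every field. We use the latter (Theorem~\ref{thm:HS}). It is a statement about worst-case decision problems, and it supplies no decoder.

\subsubsection{Techniques}

\noindent\underline{\emph{Initial attempt.}} A sampler that signs its instances knows the solution to the puzzle it creates, which is impossible in Pessiland. We need two classes that are close for a reason their own sampler does not know. Cosets provide this. Take a binary linear code, let an instance be a random codeword, and let its label be its first bit. If some sparse codeword $\delta$ begins with $1$, then adding $\delta$ maps each class exactly onto the other, so no classifier is robust. Sampling needs only linear algebra. A classifier that rejects all non-codewords can be fooled only by finding a fairly sparse codeword.

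Two obstacles remain. First, a sparse word in the output of an $\NP$-hardness reduction proves that a formula is satisfiable, but need not reveal an assignment. Second, a single flipped bit can make the classifier reject. To always answer, it must decode far beyond the true distance of the code.

\medskip
\noindent\underline{\emph{Actual construction.}} For the first obstacle, we sample many formulas and combine their codes by threshold secret sharing. The threshold sits just below the expected number of satisfiable formulas. A sparse word then almost surely exists, but finding one certifies nearly all the satisfiable formulas, including the hard ones.

For the second, we compose the code with itself $L$ times and decode from the bottom up. A block that detects tampering becomes an erasure for its parent, and erasures are filled by solving linear equations. This style of decoding goes back to iterated and concatenated codes \cite{Elias,Forney,Knill}. We show that it works when the distance is only computational: if words of weight $2K$ are hard to find, then it corrects fewer than $K^{L-1}$ efficiently chosen errors. Only one of the $L$ factors of $K$ is lost, so the exponent survives.

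\paragraph{Why the threshold appears.} If the ratio of budgets is well above $n^\kappa$, the efficient attacker can afford Gaussian noise that hides every perturbation within the smaller budget. Either the noisy instance still reveals its label, and randomized smoothing \cite{Lecuyer,CRK} gives a robust classifier, or it does not. In the second case the noise already defeats a classifier that must answer. Against tamper detection, the attacker must also turn the noisy point into a clean instance of the other class, and this can be hard only if one-way functions exist. The argument adapts ideas of Goldreich and Goldwasser \cite{GG} and Ostrovsky \cite{Ost}.

\section{Defining the Gap between Computational and Information Theoretic Robustness}

\paragraph{Notation.} All objects are families indexed by a parameter $\lambda$, and all statements are for sufficiently large $\lambda$. We write $\negl$ for a function $\lambda^{-\omega(1)}$. Attackers are randomized circuits. An algorithm is \emph{efficient} if it runs in time $\poly(\lambda)$ with $O(\log\lambda)$ bits of advice that depend only on $\lambda$. Our samplers use the advice for a single integer threshold, and our decoders need none. The hard $\NP$ instances and one-way functions in Theorem~\ref{thm:main} are uniformly computable.

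A \emph{problem} $\sfP$ is a distribution $D$ over $\mathcal X\times\bits$, of dimension $n$ with $\lambda\le n\le\poly(\lambda)$. Except in Section~\ref{sec:gauss}, either $\mathcal X=\bits^n$ with Hamming distance, or $\mathcal X=\G^n$ with an $\ell_p$ norm. Here $p$ is rational or $\infty$, and $\G$ is the grid of numbers with a given polynomial number of binary digits on each side of the point. Budgets lie between $2^{-\poly(\lambda)}$ and $2^{\poly(\lambda)}$. A \emph{classifier} is a function $h\colon\mathcal X\to\{0,1,\star\}$, and its \emph{risk} is $\Pr_D[h(x)\ne y]$.

\begin{definition}[Security game, following \cite{GJMM}]
An attacker of budget $b$ receives $(x,y)\gets D$, has oracle access to $h$, and outputs $x'$ within distance $b$ of $x$. It wins if $h(x')=1-y$, or if $x'=x$ and $h(x)\ne y$. We write $\AdvRisk_b(h)$ for the best winning probability of an unbounded attacker, and
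\[
\Opt_b(\sfP)=\inf_h\AdvRisk_b(h),
\]
where $h$ ranges over all classifiers, efficient or not. We say that $h$ has \emph{computational risk} at most $\alpha$ under budget $b$ if every polynomial-size attacker wins with probability at most $\alpha+\negl$.
\end{definition}

When $D$ and $h$ are efficient, the attacker can have their full descriptions built in, so this covers white-box attacks.

\begin{definition}[Gap]\label{def:gap}
An efficiently samplable problem $\sfP$ has \emph{gap} $n^\gamma$ if there are budgets $r$ and $R\ge n^\gamma r$ such that
\begin{enumerate}
\item $\Opt_r(\sfP)\ge 1/2-\negl$, and
\item some efficient classifier $h$ has computational risk $0$ under budget $R$.
\end{enumerate}
The gap is \emph{without tamper detection} if $h$ never outputs $\star$.
\end{definition}

The first condition says that nothing beats a constant classifier. It applies to the ground truth as well, which in such a problem cannot be robust against unbounded attackers.

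\begin{definition}[Average-case hardness of $\NP$]\label{def:NP}
$\NP$ is \emph{hard on average} if there are a uniform polynomial-time sampler $S$ of Boolean circuits and an integer $c$ such that, for every polynomial-size $\mathsf A$,
\[
\Pr_{\phi\gets S(1^\lambda)}[\,\phi\text{ is satisfiable and }\mathsf A(\phi)\text{ does not satisfy it}\,]\ge\lambda^{-c}.
\]
\end{definition}

The hard samplers of \cite{GJMM} satisfy this definition. All our lower bounds on $\Opt$ come from the easy direction of the connection between robustness and optimal transport \cite{BCM,PJ}.

\begin{lemma}\label{lem:coupling}
Let $(x,y)\gets D$, and let $x'$ be jointly distributed with $(x,y)$ and always within distance $r$ of $x$. If $(x',1-y)$ is within statistical distance $\eta$ of $D$, then $\Opt_r(\sfP)\ge(1-\eta)/2$.
\end{lemma}
\begin{proof}
Let $h$ have risk $e$. Outputting $x$ wins with probability $e$. Outputting $x'$ wins with probability at least $\Pr[h(x')=1-y]\ge1-e-\eta$. One of these is at least $(1-\eta)/2$.
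\end{proof}

\section{From Average-Case Hardness of NP to Computational Robustness}

We first build codes whose short words exist but cannot be found, and then turn them into classifiers. The results that we cite are stated in Appendix~\ref{sec:tools}.

\subsection{Codes with Hidden Short Words}

Let $\F$ be $\F_2$ or $\Q$. A \emph{code} is a linear subspace $C\subseteq\F^N$, described by linear equations. The \emph{weight} of a word is its number of nonzero coordinates. We call $C$ \emph{pointed} if it contains a word with first coordinate $1$, and we let $\Delta(C)$ be the least weight of such a word.

The \emph{composition} of a pointed outer code $C\subseteq\F^N$ with pointed inner codes $C_1,\dots,C_N$ is
\[
\bigl\{(w^1,\dots,w^N):\ w^i\in C_i\text{ for all }i,\ \ (w^1_1,\dots,w^N_1)\in C\bigr\}.
\]
It is again pointed, and it is described by the equations of its constituents.

\begin{lemma}[Hard pointed codes]\label{lem:codes}
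Suppose $\NP$ is hard on average. Fix $\F\in\{\F_2,\Q\}$, a constant $0<\eps<1$ and a polynomial $d(\lambda)$. There is an efficient sampler of pointed codes $C\subseteq\F^N$, described by $N^3$ bits, where $N=N(\lambda)\ge\max\{\lambda,d\}$, such that:
\begin{enumerate}
\item $\Delta(C)\le N^\eps$ with probability $1-\negl$.
\item Every polynomial-size circuit, given $C$, has negligible probability of finding $c\in C$ with $c_1\ne0$ and weight at most $N^{1-\eps}$.
\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{certifier} is a randomized polynomial-size circuit that never accepts an unsatisfiable circuit in the support of the sampler under discussion. It \emph{misses} when it rejects a satisfiable one. We begin with the search-to-decision reduction of \cite{BCGL}.

\begin{claim}\label{clm:certify}
There are a uniform polynomial-time sampler $T$ and an integer polynomial $q(\lambda)$ such that every certifier misses with probability at least $1/q$ on $\psi\gets T$.
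\end{claim}
\begin{proof}
Take $S$ and $c$ from Definition~\ref{def:NP}, and pad the circuits of $S$ to have $m=m(\lambda)$ inputs. The sampler $T$ draws $\phi\gets S$, an isolating constraint $g$ from Lemma~\ref{lem:VV}, and $i\in[m]$. It outputs
\[
\psi_{\phi,g,i}(w)=\phi(w)\wedge g(w)\wedge w_i .
\]
Suppose a certifier misses with probability $\beta$. To solve $\phi$, repeat the following $8m\lambda$ times. Draw $g$, set $w_i=1$ exactly when the certifier accepts $\psi_{\phi,g,i}$, and test whether $w$ satisfies $\phi$. If $\phi$ is satisfiable, then except with probability $e^{-\lambda}$ some $g$ leaves a unique solution. That solution is found unless one of the $8m^2\lambda$ calls misses. Hence $\lambda^{-c}\le e^{-\lambda}+8m^2\lambda\beta$, and $q=16m^2\lambda^{c+1}$ suffices.
\end{proof}

Let $\zeta=\eps/3$. Apply Theorem~\ref{thm:HS} with exponent $1-\zeta$ to the circuits output by $T$, and let $v_{\max}(\lambda)\ge2$ be a polynomial bound on the resulting block lengths.

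\begin{claim}\label{clm:gadget}
For every integer $M\ge v_{\max}^{1/\zeta}$, there is a randomized $\poly(\lambda,M)$-time map from $\psi$ to a pointed code $C_\psi$ of length $1+(\lambda+1)M$ with these properties.
\begin{enumerate}
\item[(a)] If $\psi$ is unsatisfiable, every nonzero word of $C_\psi$ has weight greater than $M^{1-2\zeta}$.
\item[(b)] If $\psi$ is satisfiable, then $\Delta(C_\psi)\le1+M^\zeta$ except with probability $2^{-\lambda}$.
\end{enumerate}
The coefficients of its equations have bit length $\poly(\lambda)$, independently of $M$.
\end{claim}
\begin{proof}
Let $Z\subseteq\F^v$ and $t$ be the output of Theorem~\ref{thm:HS}. We first define a code $U\subseteq\F^M$. If $Z=\{0\}$, then $\psi$ is unsatisfiable, and we take $U=\{0\}$. If $Z\ne\{0\}$ and $t\ge v^\zeta$, then $\psi$ is satisfiable because no word has weight above $v$, and we take $U=\F^M$.

Otherwise $1\le t<v^\zeta$, so $v\ge2$. Let $j$ be the largest integer with $v^j\le M$, and let $U$ be the tensor power $Z^{\otimes j}$ padded with zeros. Its equations say that every axis-parallel line lies in $Z$, and its minimum distance is the $j$th power of that of $Z$. This distance is at most $t^j\le M^\zeta$ if $\psi$ is satisfiable. If not, it exceeds $v^{j(1-\zeta)}\ge(M/v)^{1-\zeta}\ge M^{1-2\zeta}$.

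Now draw uniform vectors $\rho_1,\dots,\rho_\lambda\in\bits^M$ and set
\[
C_\psi=\Bigl\{\Bigl(a+\sum_{i=1}^\lambda\langle\rho_i,u_i\rangle,\ a\cdot 1^M,\ u_1,\dots,u_\lambda\Bigr):\ a\in\F,\ u_1,\dots,u_\lambda\in U\Bigr\}.
\]
This code is pointed. A nonzero word has $a\ne0$ or some $u_i\ne0$, which gives (a). For (b), fix a nonzero $u\in U$ of weight at most $M^\zeta$. Each $\langle\rho_i,u\rangle$ is nonzero with probability at least $1/2$. For such an $i$, take $u_i=u$, set $a$ and the other blocks to zero, and rescale.
\end{proof}

We call a nonzero word of $C_\psi$ of weight at most $M^{1-2\zeta}$ a \emph{certificate} for $\psi$. Certificates are easy to check, and only satisfiable circuits have them.

\medskip\noindent\emph{The sampler.} Let $\mu=\Pr_{\psi\gets T}[\psi\text{ is satisfiable}]$. Claim~\ref{clm:certify}, applied to the certifier that always rejects, gives $\mu\ge1/q$. Set
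\[
\eta=\frac1{4q},\qquad k=\frac{\lambda}{\eta^2},\qquad \tau=\lfloor(\mu-\eta)k\rfloor .
\]
Then $\tau\ge(\mu-2\eta)k\ge1$. The integer $\tau$ is the advice.

Let $\mathbb K$ be an extension of $\F$ of degree $s=O(\log k)$ with distinct elements $a_0,\dots,a_k$. For $\F=\Q$, take $\mathbb K=\Q$. Identify $\mathbb K$ with $\F^s$, and fix an $\F$-linear map $\pi\colon\mathbb K\to\F$ with $\pi(1)=1$. The outer code is Shamir's secret sharing \cite{Shamir}:
\[
\bigl\{\bigl(\pi(f(a_0)),f(a_1),\dots,f(a_k)\bigr):\ f\in\mathbb K[X],\ \deg f\le k-\tau\bigr\}\subseteq\F^{1+ks}.
\]
Draw $\psi_1,\dots,\psi_k\gets T$ independently. Let $C$ be the composition of the outer code with the inner code $\F$ at the first coordinate, and with $C_{\psi_i}$ at each of the $s$ coordinates of $f(a_i)$.

Choose a polynomial $M\ge\max\{v_{\max}^{1/\zeta},\lambda,d\}$ that exceeds the bit length of all coefficients and satisfies $ks(\lambda+3)\le M^\zeta$. The length $N$ of $C$ then satisfies $M\le N\le M^{1+\zeta}$, so $N^{1-\eps}\le M^{1-2\zeta}$. Keeping a maximal independent set of the equations gives a description of at most $N^3$ bits.

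\medskip\noindent\emph{Short words exist.} By Hoeffding's inequality, at least $\tau$ of the $\psi_i$ are satisfiable, except with probability $e^{-2\lambda}$. So with probability $1-\negl$ there is a set $J\subseteq[k]$ of $\tau$ indices with $\Delta(C_{\psi_i})\le1+M^\zeta$. Take
\[
f(X)=\prod_{i\in[k]\setminus J}\frac{X-a_i}{a_0-a_i}.
\]
Encode the nonzero coordinates of its outer word by multiples of the short inner words, and the zero coordinates by zero. The result has first coordinate $1$ and weight at most $1+ks(1+M^\zeta)\le M^{2\zeta}\le N^\eps$.

\medskip\noindent\emph{Short words are hard to find.} The argument is a threshold version of Yao's amplification \cite{Yao}. Giving the fraction of positive instances as advice goes back to \cite{FF}.

Suppose that a polynomial-size $\mathsf B$ finds a word as in item 2 with probability at least $\beta=1/\poly(\lambda)$, for infinitely many $\lambda$. The polynomial $f$ of such a word is nonzero, so $f(a_i)\ne0$ for at least $\tau$ indices $i\in[k]$. For each of them, one of the inner blocks is a certificate for $\psi_i$.

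Given $\psi$, consider the following trial. Place $\psi$ at a uniform position $i\in[k]$, draw the other circuits from $T$, build $C$, and run $\mathsf B$. Let $\omega(\psi)$ be the probability that a block at position $i$ of the output is a certificate. Let
\[
\mathcal H=\{\psi:\ \psi\text{ is satisfiable and }\omega(\psi)<\beta/(2k)\}.
\]
Running $\lceil 2k\lambda/\beta\rceil$ trials, and accepting if one gives a certificate, defines a certifier. It misses with probability at most $\Pr_T[\mathcal H]+e^{-\lambda}$. By Claim~\ref{clm:certify}, $\Pr_T[\mathcal H]\ge3\eta$.

The satisfiable circuits outside $\mathcal H$ therefore have probability at most $\mu-3\eta$. By Hoeffding's inequality, fewer than $(\mu-2\eta)k\le\tau$ of the $\psi_i$ are of this kind, except with probability $e^{-2\lambda}$. Hence $\mathsf B$ certifies a member of $\mathcal H$ with probability at least $\beta-e^{-2\lambda}$. But the expected number of positions at which it does so is
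\[
k\cdot\mathbb E_{\psi\gets T}[\mathbf 1_{\mathcal H}(\psi)\,\omega(\psi)]\le\beta/2 .
\]
This contradiction proves Lemma~\ref{lem:codes}.
\end{proof}

\subsection{Optimal Computational Robustness without Tamper Detection}

For a pointed code $C\subseteq\F^N$, let $C^{(0)}=\F$, and let $C^{(j+1)}$ be the composition of $C$ with $N$ copies of $C^{(j)}$. We view the coordinates of $C^{(L)}$ as the leaves of an $N$-ary tree of height $L$. The \emph{value} of a node is the first coordinate below it. A word lies in $C^{(L)}$ exactly when the values of the children of each internal node form a word of $C$. If $\delta\in C$ has $\delta_1=1$ and weight $\Delta(C)$, then $\delta^{\otimes L}$ lies in $C^{(L)}$, has first coordinate $1$, and has weight $\Delta(C)^L$.

\begin{construction}[A wrapper that never abstains]\label{con:wrap}
Let $\sfQ$ be an efficiently samplable problem over $\bits^{d}$ whose label is a uniform bit, and let $h_\sfQ\colon\bits^d\to\bits$ be an efficient classifier of risk $\alpha$. Any $1\le d\le\poly(\lambda)$ is allowed. Fix $0<\eps<1$ and $L=\lceil5/\eps\rceil$. Use Lemma~\ref{lem:codes} over $\F_2$ with the constant $1/L$, and put $K=\lfloor N^{1-1/L}/2\rfloor$.
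\begin{enumerate}
\item \emph{Distribution.} Sample $C$ and $(u,y)\gets\sfQ$. For each $i\in[d]$, draw a uniform word $w^i\in C^{(L)}$ with first coordinate $u_i$. The instance consists of $N^{L-2}$ copies of the description of $C$, followed by $w^1,\dots,w^d$. Its label is $y$. This defines a problem $\sfP$ of dimension $n=N^{L+1}+dN^L$.
\item \emph{Decoding one tree.} A leaf outputs its bit. An internal node is \emph{silent} if more than $K$ of its children are silent. Otherwise it uses Gaussian elimination to look for $c'\in C$ that agrees with the outputs of all its non-silent children. It outputs $c'_1$ if it finds such a word, and is silent if none exists.
\item \emph{Classifier.} The classifier $h$ recovers $C$ by bitwise majority and decodes the $d$ trees. It lets $\hat u_i$ be the output of the $i$th root, or $0$ if that root is silent. It outputs $h_\sfQ(\hat u)$.
\end{enumerate}
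\end{construction}

\begin{theorem}\label{thm:hamming}
Suppose $\NP$ is hard on average. In Construction~\ref{con:wrap}, the classifier $h$ never outputs $\star$ and has computational risk at most $\alpha$ under Hamming budget $n^{1-\eps}$. On the other hand,
\[
\Opt_{n^\eps}(\sfP)\ge1/2-\negl .
\]
\end{theorem}

Clean examples of $\sfP$ decode to examples of $\sfQ$, so $h$ is as easy to learn as $h_\sfQ$. The theorem also extends to other distances.

\begin{corollary}\label{cor:lp}
If $\NP$ is hard on average, then for Hamming distance and for every $\ell_p$ norm, and for every $0<\gamma<\kappa$, some problem has gap $n^\gamma$ without tamper detection.
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:hamming}]
We have $N^{L+1}\le n\le N^{L+2}$ and $K\ge N^{1-2/L}$. Since $L\ge5/\eps$, this gives
\begin{equation}\label{eq:params}
N^2\le n^\eps .
\end{equation}
For the attacker's budget we use $n\le N^{L+2}$ and $(L+2)(1-\eps)\le L-3$, which give
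\begin{equation}\label{eq:budget}
n^{1-\eps}\le N^{L-3}<K^{L-1}.
\end{equation}
The analysis of the decoder rests on the following counting claim.

\begin{claim}\label{clm:tree}
Mark every node of a tree of height $L$ as correct, wrong or silent, with no silent leaves. Suppose that
\begin{enumerate}
\item[(i)] every silent node has a wrong child or more than $K$ silent children, and
\item[(ii)] every wrong internal node has more than $K$ wrong children.
\end{enumerate}
If fewer than $K^{L-1}$ leaves are wrong, then the root is correct.
\end{claim}
\begin{proof}
By (ii) and induction, a wrong node of height $j$ has at least $K^j$ wrong leaves below it. By (i) and a second induction, a silent node of height $j\ge1$ has at least $K^{j-1}$. Indeed, a wrong child supplies $K^{j-1}$ of them, and more than $K$ silent children supply at least $K\cdot K^{j-2}$. So the root is neither wrong nor silent.
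\end{proof}

\begin{claim}
The classifier $h$ has computational risk at most $\alpha$ under budget $n^{1-\eps}$.
\end{claim}
\begin{proof}
By \eqref{eq:budget}, the attacker touches fewer than half of the copies of the description, so $h$ recovers $C$. Call a non-silent node correct if its output equals its value in the clean instance, and wrong otherwise. The wrong leaves are the flipped bits, so each tree has fewer than $K^{L-1}$ of them.

Condition (i) always holds: if no child is wrong, the clean word $c\in C$ formed by the children's values agrees with all non-silent outputs. Suppose (ii) fails at some node. This node has at most $K$ silent and at most $K$ wrong children, and the word $c'$ that it found has $c'_1\ne c_1$. Then $c'-c\in C$ has a nonzero first coordinate and weight at most $2K\le N^{1-1/L}$.

Given $C$, a polynomial-size circuit can sample the clean instance, run the attacker and the decoder, and find such a node. By Lemma~\ref{lem:codes}, condition (ii) fails with negligible probability. When it holds, Claim~\ref{clm:tree} gives $\hat u=u$, and the attacker wins only if $h_\sfQ(u)\ne y$.
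\end{proof}

\begin{claim}\label{clm:flip}
$\Opt_{n^\eps}(\sfP)\ge1/2-\negl$.
\end{claim}
\begin{proof}
Let $\delta\in C$ have $\delta_1=1$ and weight $\Delta(C)$. Given an example $(x,y)$ built from $u$, draw $u'$ from $\sfQ$ conditioned on the label $1-y$. Form $x'$ by adding $\delta^{\otimes L}$ to each $w^i$ with $u_i\ne u'_i$. This addition is a bijection between the words of $C^{(L)}$ that begin with $0$ and those that begin with $1$. Since the label is uniform, $(x',1-y)$ has exactly the distribution of $\sfP$.

Except with negligible probability, $\Delta(C)\le N^{1/L}$. Then $x'$ differs from $x$ in at most $dN\le N^2\le n^\eps$ places, by \eqref{eq:params}. In the exceptional case, set $x'=x$ instead. Now apply Lemma~\ref{lem:coupling}.
\end{proof}
The last two claims prove Theorem~\ref{thm:hamming}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lp}]
Apply Theorem~\ref{thm:hamming} with $d=1$, $u=y$ and $\alpha=0$. Put $r=n^\eps$ and $b=n^{1-\eps}$. For Hamming distance the ratio of budgets is $n^{1-2\eps}$.

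For $p\le2$, view the bits as real numbers, and let the classifier round each coordinate to the nearest bit before applying $h$. A perturbation of norm at most $b^{1/p}/2$ changes at most $b$ rounded bits. The coupling of Claim~\ref{clm:flip} moves an instance by at most $r^{1/p}$. The ratio is $n^{(1-2\eps)/p}/2$.

For $p>2$, pad with zeros to a dimension $n'<4n$ that is a power of $4$. Then apply the orthogonal Hadamard matrix, whose entries are $\pm1/\sqrt{n'}$. The classifier inverts this map, rounds, and applies $h$. Write $\nu=(n')^{1/p-1/2}$. A perturbation of $\ell_p$ norm at most $\nu\sqrt b/2$ has $\ell_2$ norm at most $\sqrt b/2$, so it changes at most $b$ rounded bits. The coupling now moves each coordinate by at most $r/\sqrt{n'}$, and so moves an instance by at most $\nu r$. The ratio is $n^{(1-3\eps)/2}/2$.

In each case Lemma~\ref{lem:coupling} applies, and a small enough $\eps$ gives the required gap.
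\end{proof}

\subsection{Computational Robustness for Halfspaces under Gaussians}\label{sec:gauss}

For a positive definite matrix $\Sigma$, let $\sfP_\Sigma$ be the problem with $x\gets\mathcal N(0,\Sigma)$ and $y=\mathbf 1[x_1>0]$, under Hamming distance on $\mathbb R^n$. Efficient algorithms and circuits see coordinates rounded to a grid $\G$ that is specified by the construction. The infimum in $\Opt$ is over all measurable classifiers.

\begin{theorem}\label{thm:gauss}
Suppose $\NP$ is hard on average, and fix $0<\eps<1$. There are an efficient sampler of positive definite matrices $\Sigma\in\Q^{n\times n}$ and a polynomial-time learner such that:
\begin{enumerate}
\item With probability $1-\negl$ over $\Sigma$, we have $\Opt_{n^\eps}(\sfP_\Sigma)\ge1/2-\negl$.
\item From one training example, the learner outputs a classifier that never outputs $\star$. Every polynomial-size attacker of budget $n^{1-\eps}$ wins against it with negligible probability, even when given $\Sigma$ and the training example. This probability includes the choice of $\Sigma$.
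\end{enumerate}
\end{theorem}

We draw $\Sigma$ at random because, for a fixed $\Sigma$, a circuit could have the sparse direction of attack built in.

\begin{proof}
Take $L$, $K$ and $C$ as in Construction~\ref{con:wrap}, now over $\Q$. Write $C_{\mathbb R}$ for the real span of $C$. There is an integer $\Gamma=2^{\poly(N)}$ such that, for every $J\subseteq[N]$, one of the following holds.
\begin{enumerate}
\item[(A)] Some $\delta\in C$ supported on $J$ has $\delta_1=1$ and $\|\delta\|_\infty\le\Gamma$, and it can be found from $J$ in polynomial time.
\item[(B)] Every $c\in C_{\mathbb R}$ satisfies $|c_1|\le\Gamma\max_{i\notin J}|c_i|$.
\end{enumerate}
To see this, consider the linear system for a word supported on $J$ with first coordinate $1$. If it is solvable, Cramer's rule bounds a basic solution, which gives (A). If not, the functional $c_1$ is a linear combination of the equations of $C$ and the functionals $c_i$ with $i\notin J$. Cramer's rule bounds the coefficients, which gives (B).

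\medskip\noindent\emph{The distribution.} Compute $b_0\in C^{(L)}$ with first coordinate $1$. Compute a matrix $B$ whose columns are a basis of the words of $C^{(L)}$ with first coordinate $0$. Take $B$ in reduced echelon form, so that $\|Ba\|_2\ge\|a\|_2$ for all $a$. Put
\[
\Lambda=2^\lambda\bigl(\|b_0\|_1+N^L\Gamma^L\bigr),\qquad \theta_j=2^{-\lambda}(5\Gamma)^{j-L}\quad(0\le j\le L).
\]
The first $N^L$ coordinates of the instance are
\[
x=g\,b_0+\Lambda Bz+\frac{\theta_0}{2\lambda}\,\xi .
\]
Here $\xi_1=0$, while $g$, the entries of $z$, and the other entries of $\xi$ are independent standard Gaussians. So $x_1=g$, and the covariance is positive definite.

Append $N^3$ independent centered Gaussians, with standard deviation $2^\lambda$ or $2^{-\lambda}$ according to the bits of the description of $C$. By comparing their absolute values with $1$, the learner recovers $C$ from its example with probability $1-\negl$. The dimension is $n=N^L+N^3$, so $N\le n^\eps$ and \eqref{eq:budget} holds. Choose $\G$ with spacing at most $\theta_0$, and wide enough that overflow has negligible probability.

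\medskip\noindent\emph{Every classifier is vulnerable.} Suppose $\Delta(C)\le N^{1/L}$. Option (B) fails for the support of a shortest word with first coordinate $1$, so (A) gives a word $\delta$ on that support. Let $x'=x-2g\,\delta^{\otimes L}$, leaving the appended coordinates alone. This changes at most $N\le n^\eps$ coordinates. Write $b_0-\delta^{\otimes L}=Ba$, so that $\|a\|_2\le2^{-\lambda}\Lambda$. Then
\[
x'=(-g)\,b_0+\Lambda B\Bigl(z+\frac{2g}{\Lambda}a\Bigr)+\frac{\theta_0}{2\lambda}\,\xi .
\]
Given $g$, the shift of $z$ changes its distribution by at most $|g|2^{-\lambda}$, by \eqref{eq:tv}. Hence $(x',1-y)$ is within statistical distance $2^{-\lambda}$ of $\sfP_\Sigma$, and Lemma~\ref{lem:coupling} gives item 1.

\medskip\noindent\emph{The classifier.} We run the tree decoder with a tolerance. A leaf outputs its rounded coordinate. A node of height $j+1$ is silent if more than $K$ children are silent. Otherwise it uses linear programming to look for $c'\in C$ that is within $2\theta_j$ of the output of every non-silent child. It outputs $c'_1$, or is silent if no such word exists. The classifier outputs $1$ if the root outputs a positive number, and $0$ otherwise.

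Let $\bar x$ be the rounded clean instance. With probability $1-\negl$, each of its first $N^L$ coordinates is within $\theta_0$ of the real codeword $g\,b_0+\Lambda Bz$. Assume this holds. Call a non-silent node of height $j$ correct if its output is within $\theta_j$ of its value in $\bar x$, and wrong otherwise. Only modified leaves can be wrong.

Consider a node of height $j+1$, and let $c\in C_{\mathbb R}$ consist of its children's values in the real codeword. Each correct child outputs a number within $\theta_j+\theta_0\le2\theta_j$ of its entry of $c$. If no child is wrong, the linear program is therefore feasible over $\mathbb R$, and hence over $\Q$. This gives condition (i) of Claim~\ref{clm:tree}.

Suppose that this node violates (ii), and let $J$ be the set of its silent or wrong children. Then $|J|\le2K$, and $|c'_i-c_i|\le4\theta_j$ for all $i\notin J$. If (B) held for $J$, the output $c'_1$ would be within $4\Gamma\theta_j+\theta_0\le\theta_{j+1}$ of the node's value in $\bar x$, and the node would be correct. So (A) holds, and it yields a word of $C$ with first coordinate $1$ and weight at most $2K$.

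Given $C$, a polynomial-size circuit can compute $\Sigma$, simulate the rounded experiment up to negligible statistical distance, and find $J$ by comparing the outputs with $\bar x$. By Lemma~\ref{lem:codes}, condition (ii) fails with negligible probability. When it holds, the root is correct by Claim~\ref{clm:tree}, and its output is within $2^{1-\lambda}$ of $g$. The label is then right unless $|g|\le2^{1-\lambda}$, which has negligible probability.
\end{proof}

\section{One-Way Functions from Computational Robustness}

We now show that the exponents of Corollary~\ref{cor:lp} cannot be exceeded without tamper detection, and that exceeding them with it requires one-way functions.

\begin{theorem}\label{thm:ceiling}
Let $\sfP$ be an efficiently samplable problem under an $\ell_p$ norm, and let $h$ have computational risk at most $\alpha$ under budget $R$. For a budget $r$, put $\eta=2n^\kappa\ln(n)\cdot r/R$.
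\begin{enumerate}
\item If $h$ never outputs $\star$, then $\Opt_r(\sfP)\le\alpha+\eta+\negl$.
\item If $\Opt_r(\sfP)\ge\alpha+\eta+1/q(\lambda)$ for some integer polynomial $q$, then one-way functions exist.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\sigma$ be the largest power of $2$ that is at most $R/(2n^{1/p}\ln n)$. Given $x$, obtain $z$ by rounding each coordinate of $x+\sigma G$ to the nearest point of $\G$, where $G$ is a standard Gaussian vector. Since $x_i\in\G$, we have $|z_i-x_i|\le2\sigma|G_i|$. With probability $1-\negl$, all $|G_i|$ are at most $(\ln n)/2$, and then
\begin{equation}\label{eq:close}
\|z-x\|_p\le R/2 .
\end{equation}
If $\|x-x'\|_p\le r$, then $\|x-x'\|_2\le n^{\kappa-1/p}r$. By \eqref{eq:tv}, the noisy versions of $x$ and $x'$ are then within statistical distance $\eta$. Let $f$ be an optimal predictor of $y$ from $z$, and let $e$ be its error.

\begin{claim}\label{clm:smooth}
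$\Opt_r(\sfP)\le e+\eta$.
\end{claim}
\begin{proof}
We use randomized smoothing, and round at a random threshold as in, for example, \cite{LMV}. Let $\bar f(x)=\Pr[f(z)=1\mid x]$. This function changes by at most $\eta$ within distance $r$. For uniform $t\in[0,1]$, consider the classifier $\mathbf 1[\bar f(x)>t]$. For a fixed $(x,y)$, a winning perturbation exists with probability at most $|\bar f(x)-y|+\eta$ over $t$. The expectation of this bound is $e+\eta$, so some fixed $t$ proves the claim.
\end{proof}

If $h$ never outputs $\star$, then $h(z)=1-y$ with probability at least $e$. By \eqref{eq:close}, the attacker that outputs $z$ shows $e\le\alpha+\negl$. With Claim~\ref{clm:smooth}, this proves item 1.

Under the hypothesis of item 2, Claim~\ref{clm:smooth} gives $e\ge\alpha+1/q$. Replace $(x,y,z)$ by the output of an efficient sampler at negligible statistical distance from it. The exponent of $\sigma$ is part of the advice. This changes $e$ and the probability of \eqref{eq:close} only negligibly.

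Consider the following ideal attacker. If $h(x)\ne y$, it outputs $x$. Otherwise it draws $z$ given $x$, and then draws $x^1,\dots,x^{4q}$ independently from the conditional distribution of an instance given $z$. It outputs some $x^i$ with $h(x^i)=1-y$, if there is one.

\begin{claim}\label{clm:ideal}
The ideal attacker wins under budget $R$ with probability at least $e-1/(4q)-\negl$.
\end{claim}
\begin{proof}
Each pair $(x^i,z)$ is distributed as $(x,z)$. By \eqref{eq:close}, all the $x^i$ are within distance $R$ of $x$ with probability $1-\negl$. Apart from this event, the attacker loses only if $h(x)=y$ and no $x^i$ has $h(x^i)=1-y$.

Condition on $z$. Let $v_b=\Pr[h(x)=b\mid z]$ for $b\in\bits$, and choose $b^*=b^*(z)$ to maximize $v_b$. The probability of losing with $y=1-b^*$ is at most
\[
v_{1-b^*}(1-v_{b^*})^{4q}\le v_{b^*}(1-v_{b^*})^{4q}\le\frac1{4q}.
\]
Since $b^*(z)$ is a predictor of $y$ from $z$, the event $y=b^*$ has overall probability at most $1-e$.
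\end{proof}

Let $\ell=O(\log\lambda)$ be the length of the advice. Define $\Phi(a,\rho)=(a,z)$, where $z$ is produced by the sampler with advice $a\in\bits^\ell$ and coins $\rho$. This function is uniformly computable in polynomial time.

Suppose that a polynomial-size circuit inverts $\Phi$, in the sense of Theorem~\ref{thm:IL}, to within distance $2^{-\ell}/(16q^2)$ for infinitely many $\lambda$. Conditioned on the right advice, its distance is at most $1/(16q^2)$. Using it for the $4q$ conditional samples changes the ideal attack by at most $1/(4q)$. By Claim~\ref{clm:ideal}, we get a polynomial-size attacker that wins with probability at least $\alpha+1/(2q)-\negl$ infinitely often. This contradicts the assumption on $h$. Theorem~\ref{thm:IL} now gives one-way functions.
\end{proof}

Two implications of Theorem~\ref{thm:main} remain. Both are essentially known, and we include them in the form that we need. The first is the opening step of the converse in \cite{GJMM}. The second is their signature construction, in the version recalled in \cite{GJMMW}, with Lamport's scheme \cite{Lamport} and a rescaling.

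\begin{proposition}\label{prop:rest}
Let $\gamma>0$.
\begin{enumerate}
\item If some problem has gap $n^\gamma$, then $\NP$ is hard on average.
\item If one-way functions exist, then in every $\ell_p$ norm some problem has gap $n^\gamma$, using tamper detection.
\end{enumerate}
\end{proposition}
\begin{proof}
For item 1, we have $R\ge4r$. Given a power of $2$ in $[r,2r)$ as advice, a polynomial-time test accepts all pairs at distance at most $r$ and rejects all pairs at distance above $R$. Let $S$ guess all the advice uniformly and sample $(x,y)$. It outputs the circuit that accepts $x'$ when $x'$ passes this test and meets the winning condition for $h$. With the right advice, this circuit is satisfiable with probability at least $1/2-\negl$. Any satisfying input is a successful attack of budget $R$, so a polynomial-size solver finds one with negligible probability. The advice is right with probability $1/\poly(\lambda)$, so $S$ meets Definition~\ref{def:NP}.

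For item 2, let $f$ be one-way, with output length depending only on input length. Draw $s_0,s_1\in\bits^\lambda$ and a uniform label $y$, and let
\[
x=\bigl(f(s_0),\ f(s_1),\ 2^{-\lambda}y,\ 2^{-\lambda}s_y\bigr).
\]
The classifier rounds each coordinate to the nearer of its two legal values and reads off $(v_0,v_1,y',s')$. It outputs $y'$ if $f(s')=v_{y'}$, and $\star$ otherwise. Under budget $R=1/3$ the attacker cannot change $v_0$ or $v_1$, so winning requires a preimage of $f(s_{1-y})$. Replacing $(y,s_y)$ by $(1-y,s_{1-y})$ gives a coupling as in Lemma~\ref{lem:coupling}, with $r=(\lambda+1)2^{-\lambda}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first row follows from Corollary~\ref{cor:lp} and item 1 of Proposition~\ref{prop:rest}. If a problem has gap $n^\gamma$ with $\gamma>\kappa$, then Theorem~\ref{thm:ceiling} applies with $\alpha=0$, $\eta=o(1)$ and $\Opt_r\ge1/2-\negl$. Its first item shows that the classifier must use $\star$, and its second gives one-way functions. Item 2 of Proposition~\ref{prop:rest} gives the converse.
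\end{proof}

\section{Conclusion}

Average-case hardness of $\NP$ was known to be necessary for computational robustness to improve on information theoretic robustness. We have shown that it is also sufficient for every gap exponent below $\max\{1/2,1/p\}$, even against the best information theoretic classifier and without tamper detection. Every larger exponent requires tamper detection and is equivalent to one-way functions. Some questions remain open.

\begin{itemize}
\item What happens at the threshold itself, for gaps $n^{\kappa\pm o(1)}$?
\item Does Theorem~\ref{thm:gauss} hold for covariance matrices with polynomial condition number, or for the kinds of correlation found in real data?
\item Is there a problem with a polynomial gap under the $\ell_\infty$ norm whose instances are uniformly distributed in the cube?
\end{itemize}

\begin{thebibliography}{99}\small
\bibitem{BCGL} S. Ben-David, B. Chor, O. Goldreich and M. Luby. On the theory of average case complexity. \emph{JCSS}, 1992.
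\bibitem{BCM} A. N. Bhagoji, D. Cullina and P. Mittal. Lower bounds on adversarial robustness from optimal transport. \emph{NeurIPS}, 2019.
\bibitem{BLPR} S. Bubeck, Y. T. Lee, E. Price and I. Razenshteyn. Adversarial examples from computational constraints. \emph{ICML}, 2019.
\bibitem{CRK} J. Cohen, E. Rosenfeld and Z. Kolter. Certified adversarial robustness via randomized smoothing. \emph{ICML}, 2019.
\bibitem{DNV} A. Degwekar, P. Nakkiran and V. Vaikuntanathan. Computational limitations in robust classification and win-win results. \emph{COLT}, 2019.
\bibitem{Elias} P. Elias. Error-free coding. \emph{IRE Trans. Information Theory}, 1954.
\bibitem{EMM} O. Etesami, S. Mahloujifar and M. Mahmoody. Computational concentration of measure: optimal bounds, reductions, and more. \emph{SODA}, 2020.
\bibitem{FF} J. Feigenbaum and L. Fortnow. Random-self-reducibility of complete sets. \emph{SIAM J. Computing}, 1993.
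\bibitem{Forney} G. D. Forney. \emph{Concatenated Codes}. MIT Press, 1966.
\bibitem{GJMM} S. Garg, S. Jha, S. Mahloujifar and M. Mahmoody. Adversarially robust learning could leverage computational hardness. \emph{ALT}, 2020. arXiv:1905.11564.
\bibitem{GJMMW} S. Garg, S. Jha, S. Mahloujifar, M. Mahmoody and M. Wang. Overparameterization from computational constraints. \emph{NeurIPS}, 2022. arXiv:2208.12926.
\bibitem{GG} O. Goldreich and S. Goldwasser. On the limits of nonapproximability of lattice problems. \emph{JCSS}, 2000.
\bibitem{GKVZ} S. Goldwasser, M. P. Kim, V. Vaikuntanathan and O. Zamir. Planting undetectable backdoors in machine learning models. \emph{FOCS}, 2022.
\bibitem{HS} I. M. Hair and A. Sahai. Resolving the hardness of approximation factor for the Euclidean shortest vector problem and more. arXiv:2612.12869, 2026.
\bibitem{HN} S. Hirahara and M. Nanashima. A sharp characterization of Pessiland. 2026.
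\bibitem{Imp} R. Impagliazzo. A personal view of average-case complexity. \emph{Structure in Complexity Theory}, 1995.
\bibitem{IL} R. Impagliazzo and M. Luby. One-way functions are essential for complexity based cryptography. \emph{FOCS}, 1989.
\bibitem{Knill} E. Knill. Quantum computing with realistically noisy devices. \emph{Nature}, 2005.
\bibitem{Lamport} L. Lamport. Constructing digital signatures from a one way function. SRI technical report, 1979.
\bibitem{LMV} J. Lange, C. Marcussen and A. Vasilyan. Geometrically constrained learning I: agnostically learning adversarially robust classifiers. arXiv:2611.27852, 2026.
\bibitem{Lecuyer} M. Lecuyer, V. Atlidakis, R. Geambasu, D. Hsu and S. Jana. Certified robustness to adversarial examples with differential privacy. \emph{IEEE S\&P}, 2019.
\bibitem{MM} S. Mahloujifar and M. Mahmoody. Can adversarially robust learning leverage computational hardness? \emph{ALT}, 2019.
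\bibitem{OpenAI} OpenAI. Closest vector problem. Technical report, Chapter 7, 2026.
\bibitem{Ost} R. Ostrovsky. One-way functions, hard on average problems, and statistical zero-knowledge proofs. \emph{Structure in Complexity Theory}, 1991.
\bibitem{PJ} M. S. Pydi and V. Jog. Adversarial risk via optimal transport and optimal couplings. \emph{ICML}, 2020.
\bibitem{Shamir} A. Shamir. How to share a secret. \emph{CACM}, 1979.
\bibitem{Song} Z. Song. Hardness of Euclidean closest vector within $n^{1/2-\epsilon}$ and binary nearest codeword within $n^{1-\epsilon}$. Cryptology ePrint Archive, 2026/1655.
\bibitem{Szegedy} C. Szegedy, W. Zaremba, I. Sutskever, J. Bruna, D. Erhan, I. Goodfellow and R. Fergus. Intriguing properties of neural networks. \emph{ICLR}, 2014.
\bibitem{Tramer} F. Tram\`er. Detecting adversarial examples is (nearly) as hard as classifying them. \emph{ICML}, 2022.
\bibitem{VV} L. Valiant and V. Vazirani. NP is as easy as detecting unique solutions. \emph{Theoretical Computer Science}, 1986.
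\bibitem{Wee} H. Wee. Finding Pessiland. \emph{TCC}, 2006.
\bibitem{Yao} A. C. Yao. Theory and applications of trapdoor functions. \emph{FOCS}, 1982.
\end{thebibliography}

\appendix
\section{Useful Tools}\label{sec:tools}

We state the outside results that the proofs use. The first is the gap form of the hardness of minimum distance. Its rational case is needed only for Theorem~\ref{thm:gauss}.

\begin{theorem}[Hair and Sahai \cite{HS}]\label{thm:HS}
Fix $\F\in\{\F_2,\Q\}$ and $0<\zeta<1$. There is a deterministic polynomial-time map from a Boolean circuit $\psi$ to a linear code $Z\subseteq\F^v$ and an integer $t\ge1$ with the following properties. If $\psi$ is satisfiable, then $Z$ has a nonzero word of weight at most $t$. Otherwise, every nonzero word of $Z$ has weight greater than $v^{1-\zeta}t$.
\end{theorem}

\begin{lemma}[Valiant and Vazirani \cite{VV}]\label{lem:VV}
One can sample in time $\poly(m)$ a circuit $g$ with $m$ inputs such that, for every nonempty $W\subseteq\bits^m$, exactly one element of $W$ satisfies $g$ with probability at least $1/(8m)$.
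\end{lemma}

A function $f$, computable in uniform polynomial time, is \emph{one-way} if every polynomial-size circuit has negligible probability of finding a preimage of $f(s)$ for uniform $s\in\bits^\lambda$.

\begin{theorem}[Impagliazzo and Luby \cite{IL}]\label{thm:IL}
Let $\Phi$ be computable in uniform polynomial time, and let $w$ be a uniform input of length $\poly(\lambda)$. Suppose there is a polynomial $q$ such that, for every randomized polynomial-size $\mathsf I$ and all large $\lambda$, the distributions $(w,\Phi(w))$ and $(\mathsf I(\Phi(w)),\Phi(w))$ are at statistical distance more than $1/q(\lambda)$. Then one-way functions exist.
\end{theorem}

Finally, Pinsker's inequality bounds the statistical distance between shifted Gaussians:
\begin{equation}\label{eq:tv}
\mathrm{SD}\bigl(\mathcal N(a,\sigma^2I),\,\mathcal N(a',\sigma^2I)\bigr)\le\frac{\|a-a'\|_2}{2\sigma}.
\end{equation}

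\end{document}
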